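\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\scriptscriptstyle\top}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Short proofs for linear regression without correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu, Shi, and Sun proved three main theorems about linear regression with
shuffled responses. This article gives a short proof of each guarantee, in a
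stronger form. First, in constant dimension the least squares problem is solved
exactly in polynomial time, using only sorting and linear equations. Next,
lattice-based recovery from $d+1$ noiseless Gaussian measurements is derived
from two applications of the bound on the normal density. Finally, the
signal-to-noise lower bounds for normal and for uniform covariates are obtained
together, with better constants, from one two-point argument and a geometric
series.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose we observe covariates $x_1,\dots,x_n\in\R^d$ and responses
\begin{equation}
  y_i \ = \ \bar w^\T x_{\bar\pi(i)}+\varepsilon_i\,,
  \qquad i\in[n]:=\{1,\dots,n\}\,,
  \label{eq:model}
\end{equation}
where the vector $\bar w\in\R^d$, the permutation $\bar\pi$, and the errors
$\varepsilon_i$ are all hidden. The aim is to find $\bar w$. The associated
least squares problem is to minimize
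\begin{equation}
  \cost(w,\pi) \ := \ \sum_{i=1}^n\bigl(w^\T x_{\pi(i)}-y_i\bigr)^2
  \label{eq:ls}
\end{equation}
over vectors $w$ and permutations $\pi$. For errors drawn from
$\Normal(0,\sigma^2)$, we write $\snr:=\norm{\bar w}^2/\sigma^2$. All vector
norms are Euclidean.

\paragraph{Prior works.}

Pananjady, Wainwright, and Courtade~\cite{PWC} showed that minimizing
\eqref{eq:ls} is NP-hard, and that sorting solves the case $d=1$. Hsu, Shi, and
Sun~\cite[Theorems 2, 3, and 5]{HSS} then established the three results that
concern us: a $(1+\epsilon)$-approximation algorithm for \eqref{eq:ls} with
running time $(n/\epsilon)^{O(d)}$, a lattice algorithm for exact recovery from
$d+1$ noiseless Gaussian measurements, and lower bounds on the $\snr$ needed to
estimate $\bar w$.

For the first result, classical geometry offers another route. In fixed
dimension, linear functions order $n$ points in only polynomially many
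ways~\cite{Cover}. These orderings can be listed by enumerating the cells of a
hyperplane arrangement, or equivalently the vertices of a zonotope. Onn and
Rothblum~\cite{OR} use such an enumeration for convex combinatorial
optimization, and \v{C}ern\'y et al.~\cite{CRAH} use one for rank regression.
The same method applies to \eqref{eq:ls}, so the idea of searching over
orderings is not ours.

The second result builds on the subset sum method of Lagarias and
Odlyzko~\cite{LO} and Frieze~\cite{Frieze}. Related recovery algorithms appear
in \cite{AHSS,GKZ,SZB}. In particular, the step of expanding one Gaussian sample
in a basis of $d$ others is familiar from \cite{AHSS,SZB}.

The third result is connected to the broken sample problem. Bai and
Hsing~\cite{BH} and Jiao, Wu, and Xu~\cite{JWX} compute the second moment of the
likelihood ratio of a shuffled sample exactly, using a spectral decomposition
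and the cycle index of the symmetric group. Chen et al.~\cite{CGKK} use the
cycle index to show that positive and negative correlation are hard to tell
apart. For normal covariates and $d\to\infty$, Gong, Wu, and Xu~\cite{GWX} show
that estimation requires $\snr$ of order $d\log d$. In that regime their bound
is stronger than both the one in \cite{HSS} and ours.

\paragraph{Contributions.}

We prove all three guarantees of \cite{HSS}.
\begin{enumerate}
\item We minimize \eqref{eq:ls} exactly in time $n^{O(d)}$. The proof is one
  extremal argument about linear inequalities. It needs neither the row sampling
  theorem and nets of \cite{HSS}, nor the cell counting and cell enumeration of
  the arrangement method. Ties and degenerate inputs need no separate treatment.

\item We recover $\bar w$ and $\bar\pi$ in the noiseless Gaussian model, under a
  weaker condition on the lattice parameter. The reduction is that of
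  \cite{HSS}, but we build the lattice from just $d+1$ covariates and rescale
  it. This removes the pseudoinverse, the singular value tail bound, and the
  anti-concentration lemmas for $\chi^2$ variables and Gaussian matrix products.

\item We show that no estimator has worst-case expected relative error below
  $1-1/\sqrt2$ when $\snr\le1/6$ for normal covariates, or when $\snr\le2$ for
  uniform covariates. This holds for all $n$ and $d$. The proof avoids the
  empirical Wasserstein rates, Gaussian concentration, order statistics,
  packing, and Fano inequality of \cite{HSS}. It also avoids the spectral and
  cycle index calculations of the later works.
\end{enumerate}

The two algorithmic theorems of \cite{HSS} are stated for particular procedures.
We obtain their guarantees, for the same inputs and within the same time bounds,
with simpler procedures. Apart from textbook facts, the only result we use
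without proof is the approximation guarantee of lattice basis
reduction~\cite{LLL}.

\section{Exact algorithm for the least squares problem}
\label{sec:ls}

In this section the covariates and responses are arbitrary. Let
$X:=[x_1|\cdots|x_n]^\T$ have rank $k\ge1$; the case $X=0$ is trivial. The cost
depends on $w$ only through $Xw$. We may therefore keep $k$ linearly independent
columns of $X$, give the other columns weight zero, and assume $x_i\in\R^k$. We
also relabel the responses so that $y_1\le\dots\le y_n$.

\subsection{Algorithm}

Say that a permutation $\pi$ \emph{sorts} $v\in\R^k$ if
$v^\T x_{\pi(1)}\le\dots\le v^\T x_{\pi(n)}$. By the rearrangement inequality,
\begin{equation}
  \text{every permutation that sorts $w$ minimizes $\cost(w,\cdot)$.}
  \label{eq:sort}
\end{equation}
So it is enough to produce a short list of permutations, one of which sorts an
optimal weight vector. Algorithm~\ref{alg:ls} does this by guessing at most $k$
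pairs of covariates and placing each pair at unit separation.

\begin{algorithm}[h]
\caption{Exact least squares}
\label{alg:ls}
\begin{algorithmic}[1]
\REQUIRE $x_1,\dots,x_n\in\R^k$ and $y_1\le\dots\le y_n$.
\FOR{each set $T$ of at most $k$ ordered pairs of distinct indices, including
  $T=\emptyset$}
  \STATE Let $v_T$ be any solution of the equations $(x_i-x_j)^\T v=1$,
    $(i,j)\in T$. Skip $T$ if there is none.
  \STATE Let $\pi_T$ be any permutation that sorts $v_T$.
  \STATE Let $w_T$ minimize $\cost(\cdot,\pi_T)$, by ordinary least squares.
\ENDFOR
\RETURN a pair $(w_T,\pi_T)$ of least cost.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}
\label{thm:ls}
Algorithm~\ref{alg:ls} returns an exact minimizer of \eqref{eq:ls}.
\end{theorem}

\begin{proof}
A minimizer $(w_\star,\pi_\star)$ exists, since there are finitely many
permutations. Consider the constraints
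\begin{equation}
  (x_i-x_j)^\T v \ \ge \ 1
  \qquad\text{for all $(i,j)$ with } w_\star^\T x_i>w_\star^\T x_j\,,
  \label{eq:margin}
\end{equation}
and call $x_i-x_j$ the \emph{normal} of constraint $(i,j)$. A large multiple of
$w_\star$ satisfies \eqref{eq:margin}. Among all solutions, let $v$ make the
largest number of constraints tight.

The tight normals span all the normals. Otherwise, some vector $u$ is orthogonal
to the tight normals and has negative inner product with another normal. Moving
from $v$ in direction $u$ until the first slack constraint becomes tight would
then give a solution with more tight constraints.

Let $T$ index a basis for this span, chosen among the tight normals. Then
$|T|\le k$ and $v$ solves the equations for $T$, so $T$ is not skipped. The
difference $v_T-v$ is orthogonal to the basis, hence to every normal. Thus $v_T$
also satisfies \eqref{eq:margin}. In particular,
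$w_\star^\T x_i>w_\star^\T x_j$ implies $v_T^\T x_i>v_T^\T x_j$, so $\pi_T$
sorts $w_\star$. By \eqref{eq:sort},
\[
  \cost(w_T,\pi_T) \ \le \ \cost(w_\star,\pi_T)
  \ \le \ \cost(w_\star,\pi_\star)\,. \qedhere
\]
\end{proof}

Replacing strict inequalities by unit margins and then passing to a basic
solution is an old device in threshold logic~\cite{MTT}. The extremal step is
the usual description of a minimal face of a
polyhedron~\cite[Chapter 8]{Schrijver}.

\paragraph{Running time.}

Each set $T$ can be written as a list of $k$ pairs, padded with copies of
$(1,1)$. So there are at most $n^{2k}$ sets, and each takes $O(nk^2+n\log n)$
arithmetic operations and comparisons. Including the selection of columns, the
total is $n^{O(k)}+\poly(n,d)$. Theorem~\ref{thm:ls} therefore gives the
guarantee of \cite[Theorem 2]{HSS}, a $(1+\epsilon)$-approximation in time
$(n/\epsilon)^{O(k)}+\poly(n,d)$, for every $\epsilon\in(0,1)$.

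\section{Exact recovery from noiseless Gaussian measurements}
\label{sec:lattice}

We adopt the setting of \cite[Theorem 3]{HSS}. Let $n\ge d\ge1$, and let
$x_0,x_1,\dots,x_n$ be independent $\Normal(0,I_d)$ vectors. For a fixed
$\bar w\ne0$ and a fixed permutation $\bar\pi$ of $[n]$, the responses are
\begin{equation}
  y_0 \ = \ \bar w^\T x_0\,,
  \qquad
  y_i \ = \ \bar w^\T x_{\bar\pi(i)}\,,\quad i\in[n]\,.
  \label{eq:noiseless}
\end{equation}
Thus the partner of $y_0$ is known; Remark~\ref{rem:guess} removes this
assumption. Write $y:=(y_1,\dots,y_n)^\T$, and note that
$y\sim\Normal(0,\norm{\bar w}^2I_n)$.

\subsection{Algorithm}

The square matrix $A:=[x_1|\cdots|x_d]$ is almost surely invertible. Let
$a:=A^{-1}x_0$. Let $s$ be the sum of the absolute values of the entries of $A$,
which is an upper bound on its operator norm. Let
$\bar Z\in\{0,1\}^{d\times n}$ have $\bar Z_{j,i}=1$ exactly when
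$\bar\pi(i)=j$. This matrix picks out the responses of $x_1,\dots,x_d$, so
\begin{equation}
  \bar Zy \ = \ A^\T\bar w
  \qquad\text{and}\qquad
  a^\T\bar Zy \ = \ x_0^\T\bar w \ = \ y_0\,.
  \label{eq:relation}
\end{equation}
Hence $(1,\bar Z)$ is a short integer zero of the linear form
\[
  F(z_0,Z) \ := \ s\,\bigl(z_0y_0-a^\T Zy\bigr)\,,
  \qquad (z_0,Z)\in\Z\times\Z^{d\times n}\cong\Z^{nd+1}\,,
\]
whose coefficients can be computed from the data. Algorithm~\ref{alg:lattice}
searches for this zero by basis reduction.

\begin{algorithm}[h]
\caption{Noiseless recovery}
\label{alg:lattice}
\begin{algorithmic}[1]
\REQUIRE $x_0,\dots,x_n\in\R^d$; $y_0,\dots,y_n\in\R$; a parameter $\beta>0$.
\STATE Form the lattice
  $\Lambda:=\{(z_0,Z,\beta F(z_0,Z)):(z_0,Z)\in\Z^{nd+1}\}$, with the basis
  obtained from the unit vectors of $\Z^{nd+1}$.
\STATE Reduce this basis by the algorithm of \cite{LLL}. Let
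  $(z_0,Z,\beta F(z_0,Z))$ be the first vector of the result.
\STATE If $z_0=0$, report failure. Otherwise set $\hat w:=A^{-\T}Zy/z_0$.
\RETURN $\hat w$ and a permutation $\hat\pi$ with
  $y_i=\hat w^\T x_{\hat\pi(i)}$ for all $i\in[n]$, found by sorting. Report
  failure if there is none.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Let $R:=2^{nd/2}\sqrt{d+1}$, and let $N\le(2R+1)^{nd+1}$ be the number of
non-zero points of $\Z^{nd+1}$ with norm at most $R$.

\begin{theorem}
\label{thm:lattice}
Let $\delta\in(0,1)$. In the model \eqref{eq:noiseless}, with probability at
least $1-\delta$, Algorithm~\ref{alg:lattice} returns $(\bar w,\bar\pi)$ for
every
\[
  \beta \ \ge \ \beta_0 \ := \ \frac{R\,(2N/\delta)^2}{\norm{\bar w}}\,.
\]
\end{theorem}

\begin{remark}
The hypothesis of \cite[Theorem 3]{HSS} is $\beta\ge2^{n^2}/\varepsilon$, where
\[
  \varepsilon \ = \
  \frac{(\pi/4)\sqrt{(d-1)/n}\,\bigl(\delta/(6N')\bigr)^{2+1/(d-1)}}
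       {\bigl(\sqrt n+\sqrt d+\sqrt{2\ln(2/\delta)}\bigr)^2}\,\norm{\bar w}
\]
and $N'$ counts the non-zero points of $\Z^{n^2+1}$ with norm at most
$2^{n^2/2}\sqrt{n+1}$. This can be met only if $d\ge2$ and $\bar w\ne0$. Since
$N'\ge N$, we have $\varepsilon\le(\delta/(2N))^2\norm{\bar w}$. Also
$R\le2^{n^2}$. So every $\beta$ allowed there is allowed here.
\end{remark}

\begin{remark}
As in \cite{HSS}, $\beta$ can be chosen without knowing $\norm{\bar w}$. By
Markov's inequality and \eqref{eq:smallball} below, with probability at least
$1-2\delta$ the observed quantity $\norm y\sqrt{\delta/n}$ lies between
$\norm{\bar w}\sqrt{\delta^3/n}$ and $\norm{\bar w}$.
\end{remark}

\begin{remark}
\label{rem:guess}
If the partner of $y_0$ is unknown, try all $n+1$ candidates and keep an output
that fits all $n+1$ responses. Almost surely only the true matching admits an
exact fit. To see this, rotate so that $\bar w$ is a multiple of the first unit
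vector, and let $g_1,\dots,g_d\in\R^{n+1}$ be the independent Gaussian columns
of the covariate matrix. A fit with a wrong matching would put $\Pi g_1$ in
their span, for some permutation matrix $\Pi\ne I$. But $g_1$ is almost surely
not an eigenvector of $\Pi$. Since $d+1\le n+1$, the vectors
$\Pi g_1,g_1,g_2,\dots,g_d$ are then almost surely linearly independent.
\end{remark}

The proof uses two facts. The first is due to Lenstra, Lenstra, and
Lov\'asz~\cite[Proposition 1.11]{LLL}: in a lattice of rank $r$, the first
vector of a reduced basis is at most $2^{(r-1)/2}$ times as long as any non-zero
lattice vector. The second holds because the standard normal density is less
than $1/2$: if $G$ is a centered normal variable with standard deviation at
least $\tau>0$, then
\begin{equation}
  \Pr\bigl(|G|\le\eta\tau\bigr) \ \le \ \eta
  \qquad\text{for all }\eta>0\,.
  \label{eq:smallball}
\end{equation}

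\begin{lemma}
\label{lem:wrong}
If $(z_0,Z)\in\Z^{nd+1}$ is not a multiple of $(1,\bar Z)$, then
$\Pr\bigl(|F(z_0,Z)|\le\eta^2\norm{\bar w}\bigr)\le2\eta$ for all $\eta>0$.
\end{lemma}

\begin{proof}
The integer matrix $M:=z_0\bar Z-Z$ is non-zero, so it has a row of norm at
least one. The corresponding entry of $My$ is centered normal with standard
deviation at least $\norm{\bar w}$. By \eqref{eq:smallball}, we have
$\norm{My}>\eta\norm{\bar w}$ with probability at least $1-\eta$.

Condition on any $x_1,\dots,x_n$ for which this holds. By \eqref{eq:relation},
\[
  F(z_0,Z) \ = \ s\,a^\T My \ = \ x_0^\T\bigl(sA^{-\T}My\bigr)\,.
\]
Only $x_0$ is still random, so this is centered normal with standard deviation
$s\norm{A^{-\T}My}\ge\norm{My}>\eta\norm{\bar w}$. Apply \eqref{eq:smallball}
again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Set $\eta:=\delta/(2N)$. By Lemma~\ref{lem:wrong} and a union bound, with
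probability at least $1-\delta$, every integer point of norm at most $R$ that is
not a multiple of $(1,\bar Z)$ satisfies
\[
  \beta\,|F(z_0,Z)| \ > \ \beta_0\,\eta^2\norm{\bar w} \ = \ R\,.
\]
On this event, every vector of $\Lambda$ with length at most $R$ is a multiple
of $(1,\bar Z,0)$. That vector lies in $\Lambda$ and has length $\sqrt{d+1}$, so
basis reduction finds a non-zero vector of length at most
$2^{nd/2}\sqrt{d+1}=R$. It follows that $z_0\ne0$ and $Z=z_0\bar Z$, and
\eqref{eq:relation} gives $\hat w=\bar w$. The numbers $\bar w^\T x_j$ are
almost surely distinct, so $\hat\pi=\bar\pi$.
\end{proof}

\paragraph{Running time.}

Like \cite{HSS}, we count exact arithmetic and rounding operations on real
numbers, and we do not analyze quantized inputs. Let $r:=nd+1$, and let $B\ge2$
bound the lengths of the initial basis vectors. The potential used in \cite{LLL}
is the product of the Gram determinants of the initial segments of the basis. It
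starts at no more than $B^{r(r+1)}$, and each swap multiplies it by at most
$3/4$. It is always at least one, because deleting the last coordinate maps
$\Lambda$ injectively into $\Z^r$ and does not increase volumes. So there are
$O(r^2\log B)$ iterations, each with $\poly(r)$ operations.

The entries of $A$ and the ratios $y_i/\norm{\bar w}$ are standard normal. Each
$a_j$ is standard Cauchy, being the ratio of the components of $x_0$ and $x_j$
along a unit vector orthogonal to the other columns of $A$. With probability at
least $1-\delta$, all these numbers are at most $\poly(n/\delta)$ in absolute
value, and we can take $B=2+\beta\norm{\bar w}\poly(n/\delta)$. The running time
is then $\poly(n,d,\log(1/\delta))$ for $\beta=\beta_0$, and likewise for any
$\beta$ that exceeds $\beta_0$ by a factor $2^{\poly(n,\log(1/\delta))}$.

\section{Lower bounds on the signal-to-noise ratio}
\label{sec:lower}

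We return to the model \eqref{eq:model}, with i.i.d.\ covariates and independent
$\Normal(0,\sigma^2)$ errors. We draw $\bar\pi$ uniformly at random,
independently of everything else. This is equivalent to revealing the responses
as a multiset, which is the convention in \cite{HSS}. A lower bound for random
$\bar\pi$ also holds for the worst fixed $\bar\pi$. The estimator is allowed to
know $\sigma$ and $\norm{\bar w}$.

\begin{theorem}
\label{thm:lower}
Let $n,d\ge1$ and $\sigma>0$. Suppose that either
\begin{enumerate}
\item the covariates are drawn from $\Normal(0,I_d)$ and $\snr\le1/6$, or
\item the covariates are uniform on $[-1/2,1/2]^d$ and $\snr\le2$.
\end{enumerate}
Then for every estimator $\hat w$, one of the two vectors
$\bar w=\pm\sigma\sqrt{\snr}\,(1,0,\dots,0)^\T$ satisfies
\[
  \E\norm{\hat w-\bar w} \ \ge \ \Bigl(1-\frac1{\sqrt2}\Bigr)\norm{\bar w}\,.
\]
\end{theorem}

This contains both parts of \cite[Theorem 5]{HSS}. For normal covariates, that
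theorem assumes $n\ge3$, $d\ge22$, and $\snr\le C\min\{d/\log\log n,\,1\}$ for
an absolute constant $C>0$, and gives relative error at least $1/24$.
Theorem~\ref{thm:lower} implies this with $C=1/6$, and shows that the term
$d/\log\log n$ can be dropped. For uniform covariates, the hypothesis is the
same as in \cite{HSS} and the error bound is twice as large.

The proof compares the data under each sign of $\bar w$ with data whose
covariates and responses are independent. The likelihood ratio is a sum of
orthogonal terms, one for each choice of $k$ responses and $k$ covariates. There
are $\binom nk^2$ such choices, and a random permutation matches the two chosen
sets with probability $1/\binom nk$. These factors cancel in the second moment,
which leaves a geometric series whose ratio does not depend on $n$.
Appendix~\ref{app:lower} has the complete argument.

\begin{thebibliography}{99}
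\small

\bibitem{AHSS}
A.~Andoni, D.~Hsu, K.~Shi, and X.~Sun.
Correspondence retrieval.
In \emph{Conference on Learning Theory}, 2017.

\bibitem{BH}
Z.~Bai and T.~Hsing.
The broken sample problem.
\emph{Probability Theory and Related Fields}, 131, 2005.

\bibitem{CRAH}
M.~\v{C}ern\'y, M.~Rada, J.~Antoch, and M.~Hlad\'ik.
A class of optimization problems motivated by rank estimators in robust
regression.
arXiv:1910.05826, 2019.

\bibitem{CGKK}
A.~Chen, C.~Gentile, H.~Kaplan, and T.~Koren.
Supervised learning with hidden correspondences.
arXiv:2612.02241, 2026.

\bibitem{Cover}
T.~M. Cover.
The number of linearly inducible orderings of points in $d$-space.
\emph{SIAM Journal on Applied Mathematics}, 15(2), 1967.

\bibitem{Frieze}
A.~M. Frieze.
On the Lagarias--Odlyzko algorithm for the subset sum problem.
\emph{SIAM Journal on Computing}, 15(2), 1986.

\bibitem{GKZ}
D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, and I.~Zadik.
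Inference in high-dimensional linear regression via lattice basis reduction and
integer relation detection.
arXiv:1910.10890, 2019.

\bibitem{GWX}
S.~Gong, Y.~Wu, and J.~Xu.
The broken-sample problem revisited II: Detecting hidden linear dependencies.
arXiv:2611.29186, 2026.

\bibitem{HNW}
Y.~Han and J.~Niles-Weed.
Approximate independence of permutation mixtures.
arXiv:2408.09341, 2024.

\bibitem{HLP}
Z.~Harchaoui, L.~Liu, and S.~Pal.
Asymptotics of discrete Schr\"odinger bridges via chaos decomposition.
arXiv:2011.08963, 2020.

\bibitem{HSS}
D.~Hsu, K.~Shi, and X.~Sun.
Linear regression without correspondence.
arXiv:1705.07048, 2017.

\bibitem{JWX}
S.~Jiao, Y.~Wu, and J.~Xu.
The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and
high-dimensional extensions.
arXiv:2503.14619, 2025.

\bibitem{LO}
J.~C. Lagarias and A.~M. Odlyzko.
Solving low-density subset sum problems.
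\emph{Journal of the ACM}, 32(1), 1985.

\bibitem{LLL}
A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz.
Factoring polynomials with rational coefficients.
\emph{Mathematische Annalen}, 261, 1982.

\bibitem{MTT}
S.~Muroga, I.~Toda, and S.~Takasu.
Theory of majority decision elements.
\emph{Journal of the Franklin Institute}, 271, 1961.

\bibitem{OR}
S.~Onn and U.~G. Rothblum.
Convex combinatorial optimization.
arXiv:math/0309083, 2003.

\bibitem{PWC}
A.~Pananjady, M.~J. Wainwright, and T.~A. Courtade.
Linear regression with an unknown permutation: Statistical and computational
limits.
arXiv:1608.02902, 2016.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{SZB}
M.~J. Song, I.~Zadik, and J.~Bruna.
On the cryptographic hardness of learning single periodic neurons.
arXiv:2106.10744, 2021.

\end{thebibliography}

\appendix

\section{Proof of the lower bounds}
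\label{app:lower}

\subsection{Second moment of a shuffled sample}

The inequality below also follows from the exact formula in \cite{BH,JWX}. We
prove it directly by a Hoeffding decomposition. Harchaoui, Liu, and
Pal~\cite{HLP} apply this decomposition to averages over permutations of the
same kind. Han and Niles-Weed~\cite{HNW} use a similar expansion to get a
geometric series bound for mixtures with fixed components, where a
Maclaurin-type inequality is needed. Here both samples are random, and the
triangle inequality is enough.

\begin{lemma}
\label{lem:shuffle}
Let a pair $(x,y)$ have density $1+K(x,y)$ with respect to the product
$\mu\otimes\nu$ of its marginals, and let
$\kappa:=\int K^2\,d(\mu\otimes\nu)<\infty$. Draw $n$ independent copies of the
pair and permute the $y$'s uniformly at random. The density $L$ of the result
with respect to $Q:=\mu^{\otimes n}\otimes\nu^{\otimes n}$ satisfies
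\[
  \E_Q(L-1)^2 \ \le \ \kappa+\kappa^2+\dots+\kappa^n\,.
\]
\end{lemma}

\begin{proof}
Expanding the product gives
\[
  L \ = \ \frac1{n!}\sum_\pi\prod_{i=1}^n\bigl(1+K(x_{\pi(i)},y_i)\bigr)
  \ = \ \sum_{\substack{S,T\subseteq[n]\\|S|=|T|}}L_{S,T}\,,
  \qquad
  L_{S,T} \ := \ \frac1{n!}\sum_{\pi:\,\pi(S)=T}\ \prod_{i\in S}
  K(x_{\pi(i)},y_i)\,,
\]
where $L_{\emptyset,\emptyset}=1$. Let $|S|=|T|=k$. Under $Q$, each product in
$L_{S,T}$ has $k$ independent factors, so its $L^2(Q)$ norm is $\kappa^{k/2}$.
The fraction of permutations with $\pi(S)=T$ is $1/\binom nk$. By the triangle
inequality, $\norm{L_{S,T}}_{L^2(Q)}\le\kappa^{k/2}/\binom nk$.

Because $\mu$ and $\nu$ are the marginals of the pair, $K$ integrates to zero in
each argument separately. If $(S,T)\ne(S',T')$, then some variable $x_j$ or
$y_i$ occurs in just one of $L_{S,T}$ and $L_{S',T'}$, and there it occurs in
exactly one factor of each product. Integrating over that variable first shows
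that $\E_Q[L_{S,T}L_{S',T'}]=0$. Therefore
\[
  \E_Q(L-1)^2 \ = \ \sum_{|S|=|T|\ge1}\E_QL_{S,T}^2
  \ \le \ \sum_{k=1}^n\binom nk^2\,\frac{\kappa^k}{\binom nk^2}
  \ = \ \sum_{k=1}^n\kappa^k\,. \qedhere
\]
\end{proof}

\subsection{Normal and uniform cases}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\sigma=1$, and put $w:=\sqrt{\snr}\,(1,0,\dots,0)^\T$. Fix
$\bar w\in\{w,-w\}$, and let $t:=\bar w^\T x$ for a single covariate $x$. In
both cases of the theorem, $t$ is symmetric and
\[
  \E t^2 \ \le \ 1/6\,,\qquad \E e^{t^2} \ \le \ \sqrt{3/2}\,.
\]
In the normal case, $\E t^2=\snr$ and $\E e^{t^2}=(1-2\,\snr)^{-1/2}$. In the
uniform case, $\E t^2=\snr/12$ and $t^2\le1/2$. Convexity gives $e^u\le1+4u/3$
on $[0,1/2]$, so $\E e^{t^2}\le11/9<\sqrt{3/2}$.

Let $\phi$ be the standard normal density. By Jensen's inequality, the density
$q$ of a single response satisfies
\[
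  q(y) \ = \ \E\,\phi(y-t) \ = \ \phi(y)\,\E e^{ty-t^2/2}
  \ \ge \ e^{-1/12}\phi(y)\,.
\]
In the notation of Lemma~\ref{lem:shuffle}, we have $1+K(x,y)=\phi(y-t)/q(y)$.
Hence
\[
  1+\kappa \ = \ \E\int\frac{\phi(y-t)^2}{q(y)}\,dy
  \ \le \ e^{1/12}\,\E\int\frac{\phi(y-t)^2}{\phi(y)}\,dy
  \ = \ e^{1/12}\,\E e^{t^2}
  \ \le \ e^{1/12}\sqrt{3/2} \ < \ \frac43\,.
\]

Since $t$ is symmetric, $q$ is the same for both signs of $\bar w$, and so is
$Q$. Let $L_\pm$ be the density of the data with respect to $Q$ when
$\bar w=\pm w$, and let $\E_\pm$ be the corresponding expectation.
Lemma~\ref{lem:shuffle} gives $\E_Q(L_\pm-1)^2\le\sum_{k\ge1}3^{-k}=1/2$. Thus
$\E_Q|L_\pm-1|\le1/\sqrt2$, and
\[
  \E_Q\min\{L_+,L_-\} \ = \ 1-\tfrac12\,\E_Q|L_+-L_-|
  \ \ge \ 1-\frac1{\sqrt2}\,.
\]
Finally, $\norm{\hat w-w}+\norm{\hat w+w}\ge2\norm w$ always holds, so
\[
  \E_+\norm{\hat w-w}+\E_-\norm{\hat w+w}
  \ \ge \ 2\norm w\;\E_Q\min\{L_+,L_-\}
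  \ \ge \ 2\Bigl(1-\frac1{\sqrt2}\Bigr)\norm w\,.
\]
One of the two terms on the left is at least half of the right-hand side.
\end{proof}

\end{document}
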